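# A Short Proof of the Finite Sample Guarantee for Data-Driven Reliable Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Xue and Shen (2024) choose facility locations by minimizing a probabilistic upper bound (PUB) estimator of the expected operating cost. Their finite sample guarantee assumes that each demand has atoms at zero and at its upper bound. It states that, beyond a threshold sample size, the optimal value bounds the true cost of the chosen design with prescribed probability. We give a short proof under the same assumptions and with the same conservatism parameter. Beyond the threshold, with high probability, the estimator equals the sample average cost plus a constant, so Hoeffding's inequality and one union bound suffice. The proof avoids the multivariate concentration inequality used originally, which we show is false as stated. Our threshold is exponential in the number of candidate facilities, and we prove that this is unavoidable in the worst case. The same approach gives the mixed-integer reformulation, asymptotic optimality when zero lies in the support of each demand, and the covariate versions of these results under the corresponding conditional assumptions.

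*Key words:* facility location, supply chain disruption, data-driven optimization, finite sample guarantee

## 1. Introduction

A firm that builds a network in a region exposed to storms must commit to its sites before it knows which will fail and where demand will surge. The reliable facility location (RFL) problem models this decision. When only historical records are available, the same records are used to choose a design and to estimate its cost, so the estimate tends to be too low. The planner needs a cost figure that remains valid after the optimization.

Shen, Xue and Shen (2024), hereafter SXS, supply such a figure through their PUB estimator. Their main statistical result is the finite sample guarantee in their Theorem 3. They reach it by rewriting a Kolmogorov distributionally robust optimization (DRO) problem in terms of distribution functions (their Lemma 2). They then show that the PUB estimator probably dominates the DRO value (their Lemma 5), and invoke a multivariate Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (their Lemma 1).

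In this paper, we compare the estimator directly with the sample average. Our results are as follows.

- **A short proof of the guarantee.** The PUB estimator is a sample average of truncated costs plus a constant (Lemma 1). If each demand has atoms at zero and at its upper bound, the truncation vanishes with high probability for small conservatism parameters. Hoeffding's inequality then gives the guarantee (Proposition 1 and Theorem 3). These three statements form the entire proof.

- **The size of the threshold.** The threshold in the guarantee involves a constant $\rho$ that SXS assert to exist. We show that the threshold must, in the worst case, be exponential in the number $J$ of candidate facilities (Proposition 3). Once there are $2^J$ samples, it suffices that the extreme demands are likely to have been observed (Proposition 2).

- **The remaining theorems.** Lemma 1 also yields the mixed-integer reformulation (Theorem 1) and, when zero lies in the support of each demand, asymptotic optimality (Theorem 2). Under the corresponding conditional assumptions, all three theorems extend to finitely supported covariates (Theorem 4).

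### 1.1. Related Literature

The closest work is SXS, to whom the model, the estimator and the statements of Theorems 1–4 are due. We know of no other proof of their guarantee. Our comparison is with the argument laid out in their main text, as we have not seen their online appendix. Serving each customer from the nearest surviving facility goes back to Snyder and Daskin (2005) and Cui et al. (2010), and the telescoping sum in our Lemma 1 is the one behind Lemma 2 of SXS. The inequalities in Theorem 1 are those of Nemhauser and Wolsey (1981).

Two streams of work give statistical guarantees for such models. One places the true distribution in an ambiguity set with high probability (e.g., Bertsimas et al. 2018), and SXS belong to it. The other takes a union bound over a finite set of decisions, as in the analysis of sample average approximation by Kleywegt et al. (2002). We borrow that standard argument. Our contribution is to show that it applies to the PUB estimator, with the parameter and the form of threshold that SXS prescribe. Proposition 2 adapts the confidence bound of Anderson (1969), which Learned-Miller and Thomas (2019) compare with Hoeffding's.

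SXS attribute their multivariate DKW inequality to Naaman (2021). Section 5 gives an elementary counterexample to it. The underlying phenomenon is known: Doerr (2014) shows that $N\ge m$ uniform points in $[0,1]^m$ have expected Kolmogorov distance of order $\sqrt{m/N}$ from the uniform distribution.

### 1.2. Organization and Notation

Section 2 presents the model and the formula for the estimator. Section 3 treats the reformulation, and Section 4 the performance guarantees. Section 5 studies the threshold, Section 6 adds covariates, and Section 7 concludes. The proof of the finite sample guarantee is contained in Sections 2.2 and 4.2. All other proofs are in the appendix.

*Notation.* Let $\mathbb B=\{0,1\}$ and $a^+=\max\{a,0\}$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum, and $e_j$ is the $j$th unit vector. We write $\mathbb P,\mathbb E$ for the true distribution, $\widehat{\mathbb P},\widehat{\mathbb E}$ for the empirical distribution, and $\Pr$ for probability over the sample. Theorems 1–4 carry the same numbers as in SXS.

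## 2. Data-Driven Reliable Facility Location Model

There are $I\ge1$ customers and $J\ge 1$ candidate facilities with fixed costs $f=(f_j)$. Serving a unit of customer $i$'s demand from facility $j$ costs $d_{ij}$, and losing it costs $b_i$, where $0\le d_{ij}\le b_i$. Lost demand is assigned to an emergency facility that never fails and has unit cost $b_i$.

The random state consists of demands $D_i\in[0,U_i]$ and a vector $\xi\in\mathbb B^J$, where $\xi_j=1$ means that facility $j$ is operational. Their joint distribution is arbitrary. In the notation of SXS, $D_i=-\widetilde\zeta_i$, $U_i=-\underline\zeta_i$ and $b_i=d_{i\bar j}$.

For a design $x\in\mathbb B^J$, the unit cost of customer $i$ and the total operating cost are the random variables

$$
c_i(x)=\min\big(\{b_i\}\cup\{d_{ij}:x_j\xi_j=1\}\big),\qquad \phi(x)=\sum_i c_i(x)D_i .
$$

Thus $0\le\phi(x)\le B:=\sum_i b_iU_i$. Put $\Phi^\star(x)=\mathbb E\,\phi(x)$ and $Z^\star(x)=f^\top x+\Phi^\star(x)$. The RFL problem is $z^\star=\min_x Z^\star(x)$.

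### 2.1. Preliminaries

We observe $N$ independent copies of $(D,\xi)$ and fix a conservatism parameter $\epsilon\in[0,1]$. Let $m_i$ and $M_i$ be the smallest and largest observed demands of customer $i$. Set

$$
t_i=\inf\big\{s\in[m_i,M_i]:\widehat{\mathbb P}\{D_i<s\}\ge\epsilon\big\},\qquad \lambda_i=\epsilon M_i+(1-\epsilon)t_i-m_i,
$$

with $t_i=M_i$ if the set is empty. The following is Definition 2 of SXS after the substitution $s=-\zeta$.

**Definition 1 (PUB Estimator).** Given $x$ and $i$, list the open facilities by increasing $d_{ij}$, followed by the emergency facility, as $j_0,\dots,j_R$. Let $\Delta_{ir}=d_{ij_r}-d_{ij_{r-1}}$, where $d_{ij_{-1}}=0$ and $d_{ij_R}=b_i$. Then $\widehat\Phi_N=\sum_i\widehat\Phi_{i,N}$, where

$$
\widehat\Phi_{i,N}(x)=\sum_{r=0}^{R}\Delta_{ir}\int_{t_i}^{M_i}\widehat{\mathbb P}\{D_i\ge s,\ \xi_{j_0}=\dots=\xi_{j_{r-1}}=0\}\,ds+b_i\lambda_i .
$$

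The data-driven problem is

$$
\widehat z_N=\min_{x\in\mathbb B^J}\ f^\top x+\widehat\Phi_N(x), \tag{DD-RFL}
$$

and $\widehat x_N$ denotes any minimizer.

The only external result needed for the finite sample guarantee is the inequality of Hoeffding (1963). For a function $Y$ of the state with values in $[0,a]$, and for $\epsilon>0$,

$$
\Pr\{\widehat{\mathbb E}Y<\mathbb EY-\epsilon a\}\le e^{-2N\epsilon^2}. \tag{1}
$$

### 2.2. Our Approach

We evaluate the sum and the integral in Definition 1 one observation at a time.

**Lemma 1 (Sample Average Form).** *For every $i$ and $x$,*

$$
\widehat\Phi_{i,N}(x)=\widehat{\mathbb E}\big[c_i(x)(D_i-t_i)^+\big]+b_i\lambda_i. \tag{2}
$$

*In particular, if $\widehat{\mathbb P}\{D_i=0\}\ge\epsilon>0$, then*

$$
\widehat\Phi_{i,N}(x)=\widehat{\mathbb E}\big[c_i(x)D_i\big]+\epsilon\, b_iM_i. \tag{3}
$$

*Proof.* Fix an observation, and let $j_\ell$ be the first operational facility in the list. The condition $\xi_{j_0}=\dots=\xi_{j_{r-1}}=0$ holds exactly when $r\le\ell$, and $\sum_{r\le\ell}\Delta_{ir}=d_{ij_\ell}=c_i(x)$. Also $\int_{t_i}^{M_i}\mathbb I\{D_i\ge s\}\,ds=(D_i-t_i)^+$. Multiplying and averaging over the observations gives (2).

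If $\widehat{\mathbb P}\{D_i=0\}\ge\epsilon>0$, then $m_i=0$ and $\widehat{\mathbb P}\{D_i<s\}\ge\epsilon$ for every $s>0$. Hence $t_i=0$ and $\lambda_i=\epsilon M_i$, which gives (3). ∎

## 3. Reformulation

Neither $t_i$ nor $\lambda_i$ depends on $x$. By (2), each $\widehat\Phi_{i,N}$ is therefore a constant plus a nonnegative combination of the observed unit costs. It inherits the linear inequalities that those costs satisfy, which leads to the following result.

**Theorem 1 (Reformulation).** *Problem (DD-RFL) is equivalent to minimizing $f^\top x+\sum_i\gamma_i$ over $(x,\gamma)\in\mathbb B^J\times\mathbb R^I$ subject to*

$$
\gamma_i\ge\widehat\Phi_{i,N}(v)+\sum_j x_j\big[\widehat\Phi_{i,N}(v\vee e_j)-\widehat\Phi_{i,N}(v)\big]\qquad\text{for all } i\text{ and all } v\in\mathbb B^J. \tag{4}
$$

*For given $x$, the right-hand side is largest at $v=x$, where it equals $\widehat\Phi_{i,N}(x)$.*

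The last assertion identifies the cut to add in the constraint generation algorithm of SXS.

## 4. Performance Guarantees

### 4.1. Asymptotic Optimality

SXS take the support of $D_i$ to be $[0,U_i]$ (see their Lemma 2). For asymptotic optimality we need only that it contains zero. Some such condition is necessary, since (2) gives $\widehat\Phi_N\equiv0$ when demands are deterministic.

**Theorem 2 (Asymptotic Optimality).** *Suppose that zero lies in the support of each $D_i$, and that $\epsilon=\epsilon_N\to0$. Then, almost surely, $\widehat z_N\to z^\star$ and $\widehat x_N$ solves the RFL problem for all large $N$. In particular, every limit point of $\{\widehat x_N\}$ is optimal.*

The reason is that $t_i\to0$, so (2) approaches the ordinary sample average.

### 4.2. Finite Sample Performance Guarantees

We use the hypothesis of Theorem 3 of SXS.

**Assumption 1.** $p:=\min_i\min\big\{\mathbb P\{D_i=0\},\ \mathbb P\{D_i=U_i\}\big\}>0$.

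The goal is the guarantee

$$
\Pr\{Z^\star(\widehat x_N)\le\widehat z_N\}\ge1-\beta. \tag{5}
$$

The constant in (3) turns out to be exactly the margin that Hoeffding's inequality requires.

**Proposition 1.** *Let Assumption 1 hold and let $0<\epsilon\le p/2$. With probability at least $1-(2^J+2I)e^{-2N\epsilon^2}$,*

$$
\widehat\Phi_N(x)=\widehat{\mathbb E}\,\phi(x)+\epsilon B\ \ge\ \Phi^\star(x)\qquad\text{for all }x\in\mathbb B^J. \tag{6}
$$

*Proof.* Apply (1) to the $2I$ indicators $\mathbb I\{D_i=0\}$ and $\mathbb I\{D_i=U_i\}$, and to the $2^J$ costs $\phi(x)\in[0,B]$. With the stated probability, none of these deviations occurs. In that case $\widehat{\mathbb E}\,\phi(x)+\epsilon B\ge\Phi^\star(x)$ for all $x$. Moreover, both endpoints of every demand have empirical frequency at least $p-\epsilon\ge\epsilon$. So $M_i=U_i$ and (3) applies. Summing (3) over $i$ gives the equality in (6). ∎

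**Theorem 3 (Finite Sample Guarantee).** *Let Assumption 1 hold. There is a constant $\rho\in(0,1)$, depending only on $I$, $J$ and $p$, such that for every $\beta\in(0,1)$ the parameter*

$$
\epsilon=\epsilon_N(\beta):=\sqrt{\frac{\ln\big(2(I+J)(N+1)/\beta\big)}{2N}}\wedge1 \tag{7}
$$

*yields (5) for all $N\ge\lceil\ln(\beta/4I)/\ln\rho\rceil$.*

*Proof.* Choose an integer $n_0\ge2^J$ such that $\ln(2(I+J)(n+1))\le p^2n/4$ for all $n\ge n_0$. The logarithm exceeds one, so $1/n_0\le p^2/4$. Put $\rho=e^{-1/n_0}$.

The condition on $N$ now reads $N\ge n_0\ln(4I/\beta)$. It implies $N\ge n_0$ and $\ln(1/\beta)/N\le1/n_0$. Therefore

$$
\frac{\ln(2(I+J)(N+1))}{2N}+\frac{\ln(1/\beta)}{2N}\le\frac{p^2}{8}+\frac{p^2}{8}.
$$

So $\epsilon\le p/2$, and the cap in (7) is inactive. By Proposition 1 and $2^J\le N$, the statement (6) fails with probability at most

$$
(2^J+2I)\,e^{-2N\epsilon^2}=\frac{(2^J+2I)\,\beta}{2(I+J)(N+1)}\le\beta .
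$$

When (6) holds, $Z^\star(\widehat x_N)\le f^\top\widehat x_N+\widehat\Phi_N(\widehat x_N)=\widehat z_N$. ∎

The proof gives more than (5). With probability at least $1-\beta$, the cost bound holds for every design at once, and (DD-RFL) has exactly the same minimizers as the sample average approximation.

## 5. The Sample Size Threshold

Our proof uses $N\ge2^J$, whereas the DRO route appears to pay only a factor $I+J$ in the failure probability. This section shows that the apparent saving is not available.

### 5.1. The Multivariate Concentration Inequality

Lemma 1 of SXS asserts that the empirical and true distribution functions of $N$ independent samples in $\mathbb R^m$ satisfy

$$
\Pr\{\|\widehat{\mathbb F}-\mathbb F\|_\infty>\epsilon\}\le m(N+1)e^{-2N\epsilon^2}.
$$

This is false. Take $N=50$ samples from the uniform distribution on the unit vectors of $\mathbb R^{100}$, and let $v$ be their componentwise maximum. Then $\widehat{\mathbb F}(v)=1$ and $\mathbb F(v)\le1/2$. For $\epsilon=0.4$ the left-hand side is therefore one, while the right-hand side is $5100\,e^{-16}<10^{-3}$.

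### 5.2. Sufficient and Necessary Sample Sizes

The chance that some extreme demand is never observed is at most $2I(1-p)^N$. This suggests the value $\rho=1-p$ in Theorem 3. That value does work once $N\ge2^J$, as a supplementary argument with the one-dimensional DKW inequality shows.

**Proposition 2.** *Let Assumption 1 hold and let $\beta\in(0,1)$. The parameter (7) yields (5) whenever $N\ge2^J$ and $4I(1-p)^N\le\beta$.*

An exponential requirement on $N$ cannot be dropped.

**Proposition 3.** *For every $J$ there is an instance with $I=1$ and $p=1/2$ such that, whenever $N\ge4J$ and $0<\epsilon\le\frac1{16}\sqrt{J/N}$,*

$$
\Pr\{Z^\star(\widehat x_N)\le\widehat z_N\}\le2e^{-J/128}.
$$

To apply this, take $\beta=1/2$ and $J$ large. For $4J\le N\le e^{J/200}$ we have $\ln(4(J+1)(N+1))\le J/128$. The parameter (7) is then at most $\frac1{16}\sqrt{J/N}$, and (5) fails. Hence every valid $\rho$ gives a threshold above $e^{J/200}$ on this instance. In particular, Theorem 3 would be false with $\rho=1-p$, or with any $\rho$ that depends only on the demand distribution.

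A planner with fewer samples can enlarge the parameter instead. Let $L=\ln((2^J+2I)/\beta)$. Under Assumption 1, Proposition 1 shows that $\epsilon=\sqrt{L/(2N)}$ yields (5) for all $N\ge2L/p^2$. By Proposition 3, the order $\sqrt{J/N}$ of this parameter cannot be improved in general.

## 6. Extension: Covariate Information

Suppose that each observation carries a label $k\in\{1,\dots,K\}$, which has probability $\pi_k>0$. Let $N_k$ count the observations with label $k$. Let $\widehat\Phi^{(k)}$ be the PUB estimator built from them with parameter $\eta_k\in[0,1]$, and set it to zero if $N_k=0$. Since $\sum_r\Delta_{ir}=b_i$, the estimator in equation (16) of SXS is

$$
\widehat\Phi^{\rm Cov}_N=\sum_k w_k\widehat\Phi^{(k)},\qquad w_k=(N_k/N+\eta_0)\wedge1,
$$

where $\eta_0\in[0,1]$ is a further parameter.

**Theorem 4.** *Replace $\widehat\Phi_N$ by $\widehat\Phi_N^{\rm Cov}$ in (DD-RFL).*

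*(i) Theorem 1 holds with $\sum_kw_k\widehat\Phi_i^{(k)}$ in place of $\widehat\Phi_{i,N}$.*

*(ii) If zero lies in the support of each demand given each label, and all parameters tend to zero, then the conclusions of Theorem 2 hold.*

*(iii) Suppose that Assumption 1 holds given each label, with upper bounds that may depend on the label. Then there is $\rho\in(0,1)$ such that, for every $\beta\in(0,1)$, the parameters*

$$
\eta_0=\sqrt{\frac{\ln(2(K+1)(N+1)/\beta)}{2N}}\wedge1,\qquad
\eta_k=\sqrt{\frac{\ln(2(I+J)(K+1)(N_k+1)/\beta)}{2N_k}}\wedge1
$$

*yield (5) for all $N\ge\lceil\ln(\beta/4IK)/\ln\rho\rceil$.*

## 7. Conclusion

When demands have atoms at both endpoints and the sample exceeds the threshold, the PUB estimator with parameter (7) is, with high probability, the sample average cost plus a Hoeffding margin. This proves the guarantee of SXS without an ambiguity set or a multivariate concentration inequality. The threshold is exponential in $J$ in the worst case, and a parameter of order $\sqrt{J/N}$ removes that requirement. It would be of interest to identify structural conditions on the disruptions under which (7) is valid at much smaller sample sizes.

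## Appendix. Remaining Proofs

**Proof of Theorem 1.** Fix $i$ and an observation, and write $c=c_i$. Each difference $c(v\vee e_j)-c(v)$ is nonpositive, and it vanishes if $v_j=1$. If $x\ne0$, then $c(x\vee v)=c(v\vee e_j)$ for some $j$ with $x_j=1$. Hence

$$
c(x)\ge c(x\vee v)\ge c(v)+\sum_jx_j\big[c(v\vee e_j)-c(v)\big].
$$

This also holds for $x=0$, and it is an equality for $v=x$. These properties are preserved under nonnegative combinations and the addition of constants. By (2) they hold for $\widehat\Phi_{i,N}$. So (4) says exactly that $\gamma_i\ge\widehat\Phi_{i,N}(x)$ for all $i$. ∎

**Proof of Theorem 2.** By (2),

$$
\widehat\Phi_{i,N}(x)-\widehat{\mathbb E}[c_i(x)D_i]=b_i\lambda_i-\widehat{\mathbb E}[c_i(x)(D_i\wedge t_i)].
$$

Both terms on the right lie in $[0,\,b_i(t_i+\epsilon_NU_i)]$, because $0\le m_i\le t_i\le M_i\le U_i$.

By the strong law of large numbers, almost surely $\widehat{\mathbb P}\{D_i<s\}\to\mathbb P\{D_i<s\}>0$ for every rational $s>0$. For large $N$ this frequency exceeds $\epsilon_N$, which forces $t_i\le s$. Hence $t_i\to0$ and the difference above tends to zero.

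A second use of the strong law gives $\widehat\Phi_N(x)\to\Phi^\star(x)$ almost surely for each $x$. There are finitely many designs, so the minima converge and every suboptimal design is eventually excluded. ∎

**Proof of Proposition 2.** We use the one-sided DKW inequality of Massart (1990); see Reeve (2024) for a short proof. For a real random variable $Y$ and $\epsilon>0$ with $e^{-2N\epsilon^2}\le1/2$, it states that

$$
\mathbb P\{Y>s\}\le\widehat{\mathbb P}\{Y>s\}+\epsilon\quad\text{for all }s \tag{8}
$$

with probability at least $1-e^{-2N\epsilon^2}$.

Apply this to the $I2^J$ variables $Y=c_i(x)D_i$. If $\epsilon=1$, then (8) always holds. Otherwise $e^{-2N\epsilon^2}=\beta/(2(I+J)(N+1))$, and since $N\ge2^J$ the total failure probability is at most $\beta/2$. Outside a further event of probability at most $2I(1-p)^N\le\beta/2$, we have $m_i=0$ and $M_i=U_i$ for all $i$.

Suppose that neither failure occurs, and put $\tau=b_it_i$. Then $b_i\lambda_i=\tau+\epsilon b_i(U_i-t_i)$. Also $(Y-\tau)^+\le c_i(x)(D_i-t_i)^+$, because $c_i(x)\le b_i$. By (8) and (2),

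$$
\mathbb EY\le\tau+\int_\tau^{b_iU_i}\mathbb P\{Y>s\}\,ds\le\tau+\widehat{\mathbb E}(Y-\tau)^++\epsilon b_i(U_i-t_i)\le\widehat\Phi_{i,N}(x).
$$

Summing over $i$ and taking $x=\widehat x_N$ gives (5). ∎

**Proof of Proposition 3.** Let the single demand $D$ be uniform on $\{0,1\}$. Let $\xi=e_W$, where $W$ is uniform on $\{1,\dots,J\}$ and independent of $D$. Set $d_{1j}=0$, $b_1=1$ and $f_j=q:=1/(2J)$. An open facility costs $q$, and a closed one causes an expected loss of $q$. So $Z^\star(x)=1/2$ for every $x$.

Put $\widehat q_j=\widehat{\mathbb P}\{D=1,W=j\}$ and $T=\sum_j(q-\widehat q_j)^+$. Since $\epsilon\le1/32$, inequality (1) shows that $\widehat{\mathbb P}\{D=0\}\ge\epsilon$ except with probability at most $e^{-N/8}\le e^{-J/2}$. Outside that exceptional event, (3) gives

$$
\widehat z_N\le\sum_j\min\{q,\widehat q_j\}+\epsilon=\tfrac12-T+\epsilon .
$$

It remains to show that $\Pr\{T\le\epsilon\}\le e^{-J/128}$.

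The centered binomial variable $X=N(\widehat q_1-q)$ has variance $\sigma^2=Nq(1-q)\ge N/(4J)\ge1$. Its fourth moment is at most $3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sigma/2$. Therefore

$$
\mathbb ET=\frac{J\,\mathbb E|X|}{2N}\ge\frac18\sqrt{J/N}.
$$

McDiarmid's (1989) inequality states that if a function $T$ of $N$ independent observations changes by at most $1/N$ when one observation changes, then $\Pr\{T\le\mathbb ET-s\}\le e^{-2Ns^2}$ for $s>0$. It applies here, because changing one observation raises at most one term of $T$ and lowers at most one, each by at most $1/N$. Taking $s=\frac1{16}\sqrt{J/N}$ completes the proof. ∎

The two-point support is inessential. Mixing the law of $D$ with the uniform law on $[0,1]$, with weight $\delta$, leaves $Z^\star$ unchanged and adds at most $N\delta$ to the bound.

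**Proof of Theorem 4.** Part (i) holds because the weights $w_k$ are nonnegative and do not depend on $x$.

Let $\Phi^{\star(k)}\ge0$ be the expected operating cost given label $k$, so that $\Phi^\star=\sum_k\pi_k\Phi^{\star(k)}$. For (ii), almost surely $w_k\to\pi_k$, and the proof of Theorem 2 gives $\widehat\Phi^{(k)}\to\Phi^{\star(k)}$. The conclusions follow as before.

For (iii), let $\pi=\min_k\pi_k$, and let $p$ be the least conditional endpoint probability. Choose $n_1\ge\max\{K,2^{J+1}/\pi\}$ so large that

$$
\frac{\ln(2(I+J)(K+1)(n+1))}{n}+\frac1{n_1}\le\frac{\pi^2p^2}{4}\qquad\text{for all }n\ge n_1,
$$

and put $\rho=e^{-1/n_1}$. The condition on $N$ implies $N\ge n_1$ and $\ln(1/\beta)/N\le1/n_1$. Hence $\eta_0\le\pi/2$. Likewise, $N_k\ge\pi N/2$ implies $\eta_k\le p/2$ and $N_k\ge2^J$.

By (1), the event $A=\{N_k/N\ge\pi_k-\eta_0\text{ for all }k\}$ fails with probability at most $Ke^{-2N\eta_0^2}\le\beta/(K+1)$. On $A$ we have $w_k\ge\pi_k$ and $N_k\ge\pi N/2$.

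Condition on any label sequence in $A$. The observations with label $k$ are then independent draws from their conditional law. By Proposition 1, $\widehat\Phi^{(k)}\ge\Phi^{\star(k)}$ for all designs, except with probability at most

$$
(2^J+2I)e^{-2N_k\eta_k^2}\le\beta/(K+1).
$$

So, with probability at least $1-\beta$, we have $\widehat\Phi_N^{\rm Cov}\ge\sum_k\pi_k\Phi^{\star(k)}=\Phi^\star$ for all designs. This implies (5). ∎
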